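# Optimality of Preliminary Test Estimation in ULAN Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preliminary test estimators are inadmissible and are usually regarded as inferior to Stein-type estimators. This verdict concerns one fixed quadratic loss. We consider instead the largest relative mean square error over all scalar functions of the parameter, and show that preliminary testing is then asymptotically optimal among all estimators. In a uniformly locally asymptotically normal (ULAN) model with finitely many uncertain linear constraints, suppose that an estimator must reduce to a fraction $\varepsilon$ the risk attached to each constraint that holds. As $\varepsilon\to0$, uniformly in the dimension, the smallest possible worst-case risk is attained to first order by testing each constraint and imposing those that are accepted. For one constraint of codimension $q$, this risk is equivalent to $\chi^2_{q,1-\varepsilon}-q$ and the classical estimator attains it, whereas the James–Stein estimator misses it by an unbounded factor. For several constraints of large codimension, the optimal risk is the value of a semidefinite program. Its dual provides optimal tests, which in general are not chi-square tests. The results are applied to linear regression and to multisample covariance estimation.

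*Key words and phrases:* Constrained risk inequality, Mean square error matrix, Preliminary test estimation, Stein estimation, ULAN models.

## 1. Introduction

A statistician who suspects that a parameter $\theta\in\mathbb R^p$ satisfies some of the constraints $\Theta_1,\ldots,\Theta_M$ will often test them and then estimate $\theta$ under those that were not rejected. Write $\hat\theta_J$ for an efficient estimator under the constraints indexed by $J$, and $\phi_j=1$ for rejection of $\Theta_j$. The resulting *preliminary test estimator* (PTE) is
$$
\hat\theta_{\rm PTE}=\hat\theta_{\hat J},\qquad \hat J=\{j:\phi_j=0\}. \tag{1.1}
$$

Such estimators have been studied since Bancroft (1944); see Saleh (2006) for an overview. Paindaveine, Rasoafaraniaina and Verdebout (2019) obtained their limiting distribution and asymptotic mean square error (AMSE) matrix in general ULAN models, and treated several constraints in 2022. The decision-theoretic results are mostly negative. Sclove, Morris and Radhakrishnan (1972) showed that Stein-type rules dominate the PTE, and Hansen (2016) established a local asymptotic efficiency property of such rules for a given quadratic loss.

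An estimate of $\theta$, however, is typically used for many functions of $\theta$ that are not specified in advance. The whole AMSE matrix then matters. Stein estimators can be poor for individual linear combinations (Efron and Morris, 1972; Rao and Shinozaki, 1978; De Luca and Magnus, 2021). This raises the question of which estimator exploits the constraints while doing the least harm to the worst-affected function of $\theta$.

Our main result is that a PTE does, with the sharp constant and uniformly in the dimension. This holds for any fixed number of linear constraints whose nonzero angles are bounded away from zero. We also compute the optimal risk. Chi-square tests attain it when the constraints are orthogonal, but can fail to do so otherwise, already for pairwise homogeneity of three covariance matrices. Finally, for one constraint, a small modification of the PTE remains optimal and dominates the unconstrained estimator under all quadratic losses above an asymptotically minimal effective rank. This bears on the problem of incompletely specified losses of Brown (1975).

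Our formulation follows Hodges and Lehmann (1952) and Bickel (1983, 1984). The closest earlier result is for a scalar parameter, where the price $2\log(1/\varepsilon)$ of doing well at a point goes back to Bickel (1983). Related lower bounds are due to Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Armstrong, Kline and Sun (2023) solve an adaptation problem for a given scalar target. We are not aware of an earlier sharp bound for the AMSE matrix that holds uniformly in the dimension, even for one constraint. The proofs borrow the least favorable priors of minimax testing (Ingster and Suslina, 2003) and the use of reverse hypercontractivity to sharpen a test (Liu, van Handel and Verdú, 2020).

Section 2 describes the framework and the risk criteria. Section 3 states the results, and Section 4 applies them to regression and to covariance estimation. Proofs are in the appendix.

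## 2. ULAN models and uncertain constraints

Let $\{{\rm P}^{(n)}_\theta:\theta\in\Theta\}$ be a sequence of models, with $\Theta\subset\mathbb R^p$ open. Let $\Theta_j=\mathcal M(\Upsilon_j)\cap\Theta$, $j=1,\ldots,M$, where $\mathcal M(\Upsilon_j)$ is the column space of a matrix $\Upsilon_j$ and has codimension $q_j\geq1$. We localize at a point $\theta$ that satisfies all the constraints. The local parameter $\tau$ in $\theta_n=\theta+n^{-1/2}\tau$ may satisfy all, some or none of them.

**Assumption A.** The model is ULAN at $\theta$ with rate $n^{-1/2}$, central sequence $\Delta^{(n)}$ and invertible information matrix $\Gamma$. There is an estimator $\hat\theta_{\rm U}$ such that $\sqrt n(\hat\theta_{\rm U}-\theta)=\Gamma^{-1}\Delta^{(n)}+o_{\rm P}(1)$ under ${\rm P}^{(n)}_\theta$.

Let $P_j$ be the orthogonal projection onto $\Gamma^{1/2}\mathcal M(\Upsilon_j)$, and put $Q_j=I-P_j$. For $J\subset\{1,\ldots,M\}$, let $Q_J$ be the orthogonal projection onto the sum of the ranges of the $Q_j$, $j\in J$. Its rank is $q_J$, and $Q_\emptyset=0$. For $J=\{1,\ldots,M\}$ we simply write $Q$ and $q$. Matrix inequalities are in the Loewner order, and $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.

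**Assumption B.** For some $\kappa\in(0,1]$, one has $\sum_{j\in J}Q_j\geq\kappa Q_J$ for every $J$.

Every family of constraints satisfies Assumption B for some $\kappa$. The assumption only specifies the classes of families over which our results are uniform. It holds with $\kappa=1$ when the $Q_j$ commute, in particular when $M=1$.

Consider any estimator $\hat\theta$ such that, for every $\tau$, $\sqrt n(\hat\theta-\theta_n)$ has a weak limit under ${\rm P}^{(n)}_{\theta_n}$. Let ${\rm AMSE}_\tau(\hat\theta)$ be the second-moment matrix of this limit. The *worst-case risk* of $\hat\theta$ is
$$
\mathcal R(\hat\theta)=\sup_{\tau}\ \sup_{a\neq0}\ \frac{a'\,{\rm AMSE}_\tau(\hat\theta)\,a}{a'\Gamma^{-1}a}. \tag{2.1}
$$
This is the largest factor by which replacing $\hat\theta_{\rm U}$ with $\hat\theta$ can multiply the AMSE of a smooth scalar function of the parameter. We call $\hat\theta$ *$\varepsilon$-efficient* if, for each $j$,
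$$
{\rm tr}\big[Q_j\Gamma^{1/2}{\rm AMSE}_\tau(\hat\theta)\Gamma^{1/2}\big]\leq\varepsilon q_j\quad\text{for all }\tau\in\mathcal M(\Upsilon_j). \tag{2.2}
$$
The left-hand side equals $q_j$ for $\hat\theta_{\rm U}$, and zero for an estimator that imposes $\Theta_j$.

The corresponding limit problem is as follows. Identify the range of $Q$ with $\mathbb R^q$, and observe $X=\mu+Z$, where $\mu\in\mathbb R^q$ and $Z\sim\mathcal N(0,I_q)$. For an estimator $\delta=\delta(X)$, put
$$
\mathcal R(\delta)=\sup_\mu\sup_{|a|=1}{\rm E}_\mu\big[(a'(\delta-\mu))^2\big].
$$
Call $\delta$ $\varepsilon$-efficient if, for each $j$, ${\rm E}_\mu|Q_j\delta|^2\leq\varepsilon q_j$ whenever $Q_j\mu=0$. A PTE is an estimator of the form
$$
\delta=(I-Q_{\hat J})X,\qquad\hat J=\{j:\phi_j(X)=0\}, \tag{2.3}
$$
with nonrandomized, almost everywhere continuous tests $\phi_j$. Let $\mathcal R^*(\varepsilon)$ be the infimum of $\mathcal R(\delta)$ over all $\varepsilon$-efficient estimators, and $\mathcal R^{\rm PT}(\varepsilon)$ the infimum over $\varepsilon$-efficient PTEs.

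**Proposition 1.** *Let Assumption A hold.*

*(i) Every $\varepsilon$-efficient estimator $\hat\theta$ satisfies $\mathcal R(\hat\theta)\geq\mathcal R^*(\varepsilon)$.*

*(ii) Let $\delta$ be $\varepsilon$-efficient and almost everywhere continuous, and put $X_n=\sqrt n\,Q\Gamma^{1/2}\hat\theta_{\rm U}$. Then*
$$
\hat\theta=\hat\theta_{\rm U}+n^{-1/2}\Gamma^{-1/2}\{\delta(X_n)-X_n\}
$$
*is $\varepsilon$-efficient and $\mathcal R(\hat\theta)\leq\max\{1,\mathcal R(\delta)\}$. If $\delta$ is a PTE, then $\hat\theta$ has the form (1.1).*

The estimator in (ii) depends on $\theta$ only through $\Gamma$. For the procedures based on chi-square statistics below, $\Gamma$ may be replaced by a consistent estimator.

## 3. Optimality results

Put $L=\log(1/\varepsilon)$. In all asymptotic statements, $\varepsilon\to0$ with $M$ and $\kappa$ fixed, while the dimension and the constraints may depend on $\varepsilon$ in any way allowed by Assumption B.

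**Theorem 1.** *Let Assumption B hold. Then*
$$
\frac{\mathcal R^{\rm PT}(\varepsilon)}{\mathcal R^*(\varepsilon)}\to1,
$$
*and both risks are of exact order $\sqrt{qL}+L$.*

Equivalently, for each $\eta>0$ there is $\varepsilon_0=\varepsilon_0(\eta,M,\kappa)$ with the following property. For $\varepsilon\leq\varepsilon_0$ and in every dimension, no shrinkage, Bayes or model averaging procedure improves on the best PTE by more than a factor $1+\eta$. Since this is a first-order statement, it is compatible with the inadmissibility of each PTE.

To describe the optimal risk, let $\chi^2_{q,1-\varepsilon}$ be the $(1-\varepsilon)$-quantile of the $\chi^2_q$ distribution. For a symmetric matrix $\Sigma$, put $\Pi_j\Sigma=\Sigma-P_j\Sigma P_j$. Define
$$
H(q,\varepsilon)=\chi^2_{q,1-\varepsilon}-q,\qquad U=\max_J\ \max\big\{|Q_J\mu|^2:\ |Q_j\mu|\leq1\text{ for all }j\in J\big\},
$$
and $V=\max_JV_J$, where
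$$
V_J=\max\big\{{\rm tr}\,\Sigma:\ \Sigma=Q_J\Sigma Q_J\geq0,\ \ \|\Pi_j\Sigma\|_F\leq1\text{ for all }j\in J\big\}. \tag{3.1}
$$

**Theorem 2.** *Let Assumption B hold.*

*(i) If $Q_iQ_j=0$ for all $i\neq j$, in particular if $M=1$, then*
$$
\mathcal R^*(\varepsilon)\sim\sum_{j=1}^MH(q_j,\varepsilon).
$$
*This is attained by the PTE with tests $\phi_j=\mathbb I[\,|Q_jX|^2>\chi^2_{q_j+2,1-\varepsilon}]$.*

*(ii) If $q/L\to0$, then $\mathcal R^*(\varepsilon)\sim\mathcal R^{\rm PT}(\varepsilon)\sim2UL$.*

*(iii) If $q/L\to\infty$, then $\mathcal R^*(\varepsilon)\sim\mathcal R^{\rm PT}(\varepsilon)\sim2V\sqrt L$.*

Chi-square tests are optimal in (ii) as well. The optimal tests in (iii) use quadratic forms, generally indefinite, obtained from the dual of (3.1). For non-orthogonal constraints with $q$ of the same order as $L$, Theorem 1 still applies, but its proof does not give the tests in closed form.

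For $M=1$, part (i) shows that the estimator of Paindaveine et al. (2019), built on efficient estimators and the chi-square test, is optimal. It also allows a comparison with the James–Stein estimator $(1-(q-2)/|X|^2)X$, which is $\varepsilon$-efficient with $\varepsilon=2/q$. When $|\mu|^2=q$, its error in the direction of $\mu$ is $-\sqrt q/2+o_{\rm P}(\sqrt q)$. Hence, at equal risk on the constraint and as $q\to\infty$,
$$
\mathcal R(\delta_{\rm JS})\geq(1+o(1))\,\frac q4,\qquad\text{whereas}\qquad\mathcal R(\delta_{\rm PTE})\sim2\sqrt{q\log q}. \tag{3.2}
$$

The James–Stein estimator does dominate $X$, which a PTE does not. The next result shows that domination comes at no first-order cost. Let $M=1$ and, for $b>0$, define
$$
\delta_b=\mathbb I\big[\,|X|^2>q+b\,\big]\Big(1-\frac b{|X|^2-q}\Big)X .
$$
The *effective rank* of a nonzero matrix $W\geq0$ is ${\rm tr}\,W/\|W\|$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $b\geq\sqrt q$, with $K=b+C\sqrt{q+b}$. One has $\mathcal R(\delta_b)\leq K$ and, for every $W\geq0$ of effective rank at least $K$,*
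$$
{\rm E}_\mu\big[(\delta_b-\mu)'W(\delta_b-\mu)\big]\leq{\rm tr}\,W\quad\text{for all }\mu. \tag{3.3}
$$
*For $b=\chi^2_{q+2,1-\varepsilon}-q$, the estimator $\delta_b$ is $\varepsilon$-efficient and $K\sim\mathcal R^*(\varepsilon)$. Conversely, if an $\varepsilon$-efficient estimator satisfies (3.3) for all $W$ of effective rank at least $K'\in[1,q]$, then $K'\geq\mathcal R^*(\varepsilon)$.*

For $\varepsilon=2/q$, an effective rank of about $2\sqrt{q\log q}$ is thus necessary and sufficient. The James–Stein estimator requires $(q+2)/2$ (see Bock, 1975).

## 4. Two applications

### 4.1 Linear regression

Let $Y\sim\mathcal N(D\beta,\sigma^2I_n)$, where the design matrix $D$ has full column rank and $\sigma^2$ is known. Standardizing the least squares estimator with $\Gamma=D'D/\sigma^2$ gives the Gaussian experiment exactly, so no limit in $n$ is needed. The risk (2.1) is the largest ratio, over $\beta$ and over covariate values $x$, of the mean square error for $x'\beta$ to that of least squares.

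Suppose that $q$ specified coefficients are suspected to vanish. By Theorem 2(i), every $\varepsilon$-efficient estimator inflates the error at some $(\beta,x)$ by a factor of at least $(1-o(1))H(q,\varepsilon)$. Testing the $q$ coefficients jointly and refitting attains this bound.

Now let future covariates have second-moment matrix $S$, and put $W=Q\Gamma^{-1/2}S\Gamma^{-1/2}Q$. Whenever $W$ has effective rank at least $K$, the estimator of Theorem 3 predicts at least as well as least squares for every $\beta$. It does not require knowledge of $S$.

### 4.2 Multisample covariance estimation

Consider $m$ independent centered Gaussian samples in $\mathbb R^k$, $k\geq 2$, with covariance matrices $\Sigma_1,\ldots,\Sigma_m$, and put $d=k(k+1)/2$. In the scale and shape parametrization, the information matrix is block-diagonal (Paindaveine et al., 2019, Section 4.2). Scale homogeneity and shape homogeneity are therefore orthogonal constraints, and Theorem 2(i) gives
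$$
\mathcal R^*(\varepsilon)\sim H(m-1,\varepsilon)+H\big((m-1)(d-1),\varepsilon\big).
$$
It is optimal to perform the two usual tests and to pool whatever is accepted.

Pairwise homogeneity behaves differently. Take three samples of equal size and the three constraints $\Sigma_i=\Sigma_j$. Let $X_1,X_2,X_3\in\mathbb R^d$ be the standardized estimators in the limit experiment, with average $\bar X$. Then $Q_{ij}=u_{ij}u_{ij}'\otimes I_d$, where $u_{ij}=(e_i-e_j)/\sqrt2$, so that $q=2d$ and $\kappa=1/2$. The maxima defining $U$ and $V$ are attained at $J=\{12,23\}$, and
$$
U=4,\qquad V=\sqrt{14d/3}.
$$

The value of $U$ is elementary. To obtain $V$, use the orthonormal basis $u_{12}+u_{23}$, $(u_{12}-u_{23})/\sqrt3$. The matrix $\Sigma={\rm diag}(9,5)\otimes I_d$ has trace $14d$ and $\|\Pi_j\Sigma\|_F^2=42d$ for both $j\in J$, so $V_J\geq\sqrt{14d/3}$. Conversely,
$$
\sum_{i=1}^3|X_i-\bar X|^2=(X_1-X_2)'(X_1-\bar X)+(X_3-X_2)'(X_3-\bar X). \tag{4.1}
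$$
The symmetric matrices $A_j$ of the two forms on the right satisfy $\Pi_jA_j=A_j$ and $\|A_j\|_F^2=7d/6$. Every $\Sigma$ that is feasible in (3.1) therefore has ${\rm tr}\,\Sigma=\sum_j{\rm tr}[A_j\,\Pi_j\Sigma]\leq\sqrt{14d/3}$.

Thus $\mathcal R^*(\varepsilon)\sim2\sqrt{14dL/3}$ when $d/L\to\infty$. Optimal tests of $\Sigma_i=\Sigma_j$ are based on $(X_i-X_j)'(X_i-\bar X)$ and $(X_j-X_i)'(X_j-\bar X)$, and so involve the third sample.

The three two-sample chi-square tests do not attain this bound. Letting $\mu\to\infty$ along one constraint shows that $\varepsilon$-efficiency forces their critical values to be at least $\chi^2_{d+2,1-\varepsilon}$. Choose $\mu$ with $|Q_{12}\mu|^2=|Q_{23}\mu|^2=|\mu|^2/4=(1-\eta)H(d,\varepsilon)$. All three samples are then pooled with probability tending to one. The worst-case risk is therefore at least $(8-o(1))\sqrt{dL}$, which exceeds the optimum by a factor $\sqrt{24/7}\approx1.85$.

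## Appendix: Proofs

**Proof of Proposition 1.** (i) By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), the limit laws of $\sqrt n\,\Gamma^{1/2}(\hat\theta-\theta)$ are those of a randomized estimator $\tilde\delta$ based on $\tilde X\sim\mathcal N(\Gamma^{1/2}\tau,I_p)$. Restrict $\mu=\Gamma^{1/2}\tau$ to the range of $Q$, so that $X=Q\tilde X$ is sufficient. We may assume that $\mathcal R(\hat\theta)<\infty$. By Jensen's inequality, $\delta={\rm E}[Q\tilde\delta\mid X]$ is $\varepsilon$-efficient and $\mathcal R(\delta)\leq\mathcal R(\hat\theta)$.

(ii) Note that $Q\Gamma^{1/2}\theta=0$. By Le Cam's third lemma and the continuous mapping theorem, $\sqrt n\,\Gamma^{1/2}(\hat\theta-\theta_n)$ converges weakly to the sum of $\delta(X)-\mu$, with $\mu=Q\Gamma^{1/2}\tau$, and an independent $\mathcal N(0,I-Q)$ vector. This gives the risk claims. For a PTE, $\hat\theta=\Gamma^{-1/2}(I-Q_{\hat J})\Gamma^{1/2}\hat\theta_{\rm U}$, which is the efficient estimator under the accepted constraints. $\square$

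We now work in the limit experiment and write
$$
\omega=\sqrt{qL}+L,\qquad\varepsilon_j=\frac{\varepsilon q_j}{q_j+\omega}.
$$
Note that $\log(1/\varepsilon_j)\leq L+\log(1+\omega)$, and that $\log(1/\varepsilon_j)\leq L+\log2$ if $q_j\geq\omega$. An auxiliary number $\eta\in(0,1)$ is held fixed while $\varepsilon\to0$. Constants $C,c>0$ may depend on $M$, $\kappa$ and $\eta$ only. By passing to subsequences, we may assume that $q/L$ and each $q_j/L$ converge in $[0,\infty]$. We use three standard facts.

**(F1)** For symmetric $A$, the variable $T=X'AX-{\rm tr}\,A$ has mean $\mu'A\mu$ and variance $2v$, where $v=\|A\|_F^2+2|A\mu|^2$. Diagonalizing $A$ gives $\log{\rm E}\,e^{s(T-{\rm E}T)}\leq s^2v/(1-2s\|A\|)$ for $0\leq s<1/(2\|A\|)$. Hence
$$
{\rm P}\big[T-{\rm E}T>2\sqrt{vx}+2\|A\|x\big]\leq e^{-x}. \tag{A.1}
$$
For a noncentral chi-square variable and $y\geq0$ (Birgé, 2001, Lemma 8.1),
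$$
{\rm P}\big[\chi^2_r(\lambda)\leq r+\lambda-y\big]\leq\exp\{-y^2/(4r+8\lambda)\}. \tag{A.2}
$$

**(F2)** Let $q/L\to\gamma$.

- If $\gamma=0$, then $H(q,\varepsilon)\sim2L$, by (A.1) and comparison with $\chi^2_1$.
- If $0<\gamma<\infty$, then $H(q,\varepsilon)/q$ tends to the positive root of $x-\log(1+x)=2/\gamma$, by Cramér's theorem.
- If $\gamma=\infty$, then $H(q,\varepsilon)\sim2\sqrt{qL}$, by the moderate deviation principle.

In particular, $H(q,\varepsilon)$ is of exact order $\omega$. It is unchanged to first order when $q$ is replaced by $q+2$, or $L$ by $L(1+o(1))$.

**(F3)** For $s>1$, let $\mathcal Tf(z)={\rm E}f(z/s+\sqrt{1-s^{-2}}\,Z)$ and $\|f\|_r=({\rm E}f(Z)^r)^{1/r}$. For $f\geq0$ and $r'=1+(r-1)/s^2$, one has $\|\mathcal Tf\|_r\leq\|f\|_{r'}$ if $r>1$ (Nelson, 1973), and $\|\mathcal Tf\|_r\geq\|f\|_{r'}$ if $r<1$ (Borell, 1982).

The first two lemmas pass from tests to estimators and back. Put $C_0=48M/\kappa$.

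**Lemma 1.** *Let $\psi_j$ be almost everywhere continuous tests of $Q_j\mu=0$ with levels at most $C\varepsilon_j^{1+\eta}$. Suppose that*
$$
{\rm P}_\mu[\psi_j=0\text{ for all }j\in J]\to0
$$
*uniformly over $J$ and $\mu$ such that $\rho\leq|Q_J\mu|^2\leq C_0\omega$. Then the PTE $\delta$ with tests*
$$
\phi_j=\max\big\{\psi_j,\ \mathbb I[\,|Q_jX|^2>q_j+12\omega]\big\}
$$
*is $\varepsilon$-efficient for small $\varepsilon$, and $\mathcal R(\delta)\leq(1+o(1))\rho+o(\omega)$.*

*Proof.* Suppose that $t=|Q_J\mu|^2\geq C_0\omega$. By Assumption B, some $j\in J$ has $\lambda=|Q_j\mu|^2\geq\kappa t/M\geq48\omega$. Since $q\leq\omega^2/L$ and $\omega\geq L$, we have $q+2\lambda\leq3\lambda\omega/L$. Applying (A.2) with $y=\lambda/2$ gives
$$
{\rm P}_\mu[J\subset\hat J]\leq\exp\{-\lambda L/(48\omega)\}\leq\exp\{-tL/(C_0\omega)\}. \tag{A.3}
$$
Now split the sets $J$ according to whether $|Q_J\mu|^2$ is below $\rho$, between $\rho$ and $C_0\omega$, or above $C_0\omega$. Uniformly in $\mu$,
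$$
{\rm E}_\mu|Q_{\hat J}\mu|^2\leq\rho+2^MC_0\omega\,(o(1)+\varepsilon).
$$
Moreover, $\delta-\mu=(I-Q_{\hat J})Z-Q_{\hat J}\mu$, and ${\rm E}[(a'(I-Q_{\hat J})Z)^2]\leq2^M$ for $|a|=1$. Since $\omega\to\infty$, Minkowski's inequality yields the bound on $\mathcal R(\delta)$.

We turn to efficiency. Apply (A.1) to $A=Q_j$, with $x=4L$ if $q_j\geq\omega$ and $x=4\omega$ otherwise. This shows that the added chi-square test has level at most $\varepsilon_j^2$. Hence $\phi_j$ has level at most $\alpha_j=C\varepsilon_j^{1+\eta}$.

Let $Q_j\mu=0$. Then $Q_j\delta=0$ if $\phi_j=0$, and in all cases
$$
|Q_j\delta|^2\leq2\max_J|Q_j(I-Q_J)Z|^2+2|Q_{\hat J}\mu|^2.
$$
By (A.1) and (A.3), ${\rm P}_\mu[\,|Q_j\delta|^2>y(q_j+\omega)]\leq\min(\alpha_j,Ce^{-cy})$ for $y>0$. Integrating over $y$ gives
$$
{\rm E}_\mu|Q_j\delta|^2\leq C(q_j+\omega)\,\alpha_j\log(e/\alpha_j)\leq(q_j+\omega)\varepsilon_j=\varepsilon q_j
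$$
for small $\varepsilon$. $\square$

**Lemma 2.** *If $\delta$ is $\varepsilon$-efficient, then the tests $\psi_j^0=\mathbb I[\,|Q_j\delta|>1]$ have levels at most $\varepsilon q_j$. For all $J$ and $\mu$,*
$$
{\rm P}_\mu[\psi^0_j=0\text{ for all }j\in J]\,\big(|Q_J\mu|-\sqrt{M/\kappa}\big)_+^2\leq\mathcal R(\delta). \tag{A.4}
$$

*Proof.* The first claim is Markov's inequality. On the event in (A.4), Assumption B gives $|Q_J\delta|^2\leq M/\kappa$. Take $a=Q_J\mu/|Q_J\mu|$ in the definition of $\mathcal R(\delta)$. $\square$

The level bound in Lemma 2 is useless when $q_j\geq1/\varepsilon$, so large dimensions require the next two lemmas. We first record the size of (3.1). For $\Sigma=Q_J\Sigma Q_J$, the identity $Q_j\Sigma=Q_j(\Pi_j\Sigma)$ and Assumption B give
$$
\kappa\|\Sigma\|_F^2\leq\sum_{j\in J}\|Q_j\Sigma\|_F^2\leq M\max_{j\in J}\|\Pi_j\Sigma\|_F^2. \tag{A.5}
$$
Also, $Q_j/\sqrt{q_j}$ is feasible for $J=\{j\}$. Therefore
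$$
\sqrt{q/M}\leq V\leq\sqrt{Mq/\kappa}. \tag{A.6}
$$

**Lemma 3.** *One has $\mathcal R^*(\varepsilon)\geq(1-o(1))\,2V\sqrt L$.*

*Proof.* Let $J$ and $\Sigma_0$ attain $V$, and put $\Sigma=2\sqrt{(1-\eta)L}\,\Sigma_0$. Give $\mu$ the prior $\mathcal N(0,\Sigma)$, and let ${\rm P}$ and ${\rm E}$ refer to the joint law of $(\mu,X)$.

For $j\in J$, put $B_j=I+P_j\Sigma P_j$ and $D_j=\Pi_j\Sigma$. Let $\ell_j$ be the log-likelihood ratio of the law $\mathcal N(0,B_j+D_j)$ of $X$ with respect to $\mathcal N(0,B_j)$. Since $B_j+uD_j\geq I$ for $u\in[0,1]$, Taylor's formula for $\log\det$ gives
$$
{\rm E}\,\ell_j=\frac12\int_0^1(1-u)\,{\rm tr}\big[\{(B_j+uD_j)^{-1}D_j\}^2\big]\,du\leq\frac14\|D_j\|_F^2\leq(1-\eta)L.
$$
Moreover, ${\rm Var}\,\ell_j=\frac12{\rm tr}[(B_j^{-1}D_j)^2]\leq2L$. Thus the event
$$
\mathcal A=\{\ell_j(X)\leq(1-\eta/2)L\text{ for all }j\in J\}
$$
has probability tending to one.

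Let $\delta$ be $\varepsilon$-efficient with $\mathcal R(\delta)<\infty$. The law $\mathcal N(0,B_j)$ is a mixture of laws $\mathcal N(\mu,I)$ with $Q_j\mu=0$. A change of measure therefore gives ${\rm E}[\,|Q_j\delta|^2\,\mathbb I_{\mathcal A}]\leq\varepsilon^{\eta/2}q_j$. By Assumption B, ${\rm E}[\,|Q_J\delta|^2\,\mathbb I_{\mathcal A}]\leq C\varepsilon^{\eta/2}q$.

The posterior mean $\bar\mu=\Sigma(I+\Sigma)^{-1}X$ lies in the range of $Q_J$. By (A.5), it satisfies ${\rm E}|\bar\mu|^2\leq\|\Sigma\|_F^2\leq CL$. The Cauchy–Schwarz inequality and (A.6) then give
$$
\big|{\rm E}[\mu'\delta\,\mathbb I_{\mathcal A}]\big|=\big|{\rm E}[\bar\mu'Q_J\delta\,\mathbb I_{\mathcal A}]\big|\leq C\varepsilon^{\eta/4}\sqrt{qL}=o({\rm tr}\,\Sigma).
$$
Since ${\rm E}|\mu|^4\leq3({\rm tr}\,\Sigma)^2$, we also have ${\rm E}[\,|\mu|^2\,\mathbb I_{\mathcal A}]=(1-o(1))\,{\rm tr}\,\Sigma$. Consequently,
$$
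(1-o(1))\,{\rm tr}\,\Sigma\leq{\rm E}|\mu'(\mu-\delta)|\leq\sqrt{\mathcal R(\delta)}\ {\rm E}|\mu|\leq\sqrt{\mathcal R(\delta)\,{\rm tr}\,\Sigma}.
$$
As ${\rm tr}\,\Sigma=2V\sqrt{(1-\eta)L}$ and $\eta$ is arbitrary, the result follows. $\square$

**Lemma 4.** *For each nonempty $J$, there are symmetric matrices $A_j=Q_JA_jQ_J$, $j\in J$, such that*
$$
P_jA_jP_j=0,\qquad\sum_{j\in J}A_j\geq Q_J,\qquad\sum_{j\in J}\|A_j\|_F\leq V_J+\eta\sqrt q,\qquad\|A_j\|\leq C.
$$

*Proof.* Work in the Euclidean space of symmetric matrices supported on the range of $Q_J$. For $j\in J$, $P_j$ commutes with $Q_J$, so $\Pi_j$ is an orthogonal projection of this space. By (A.5), $\nu(\Sigma)=\max_{j\in J}\|\Pi_j\Sigma\|_F$ is a norm on it. The dual norm is
$$
\nu^*(A)=\min\Big\{\sum_j\|A_j\|_F:\ \sum_jA_j=A,\ \ \Pi_jA_j=A_j\Big\}.
$$
By the minimax theorem,
$$
V_J=\max_{\nu(\Sigma)\leq1}\ \inf_{B\geq0}\ {\rm tr}[(Q_J+B)\Sigma]=\min_{B\geq0}\nu^*(Q_J+B).
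$$
Hence there are $A_j^0=\Pi_jA_j^0$ with $\sum_jA_j^0\geq Q_J$ and $\sum_j\|A_j^0\|_F=V_J$. It remains to control the operator norms. Until the last sentence of this proof, $C$ depends on $M$ and $\kappa$ only.

For $t>1$, split $A^0_j=A_j^{\rm lo}+A_j^{\rm mid}+A_j^{\rm hi}$ according to whether the absolute eigenvalues lie in $[0,t]$, $(t,t^2]$ or $(t^2,\infty)$. Fix an integer $N\geq2$. The intervals $(t,t^2]$ with $t=N^{2^i}$, $0\leq i<N$, are disjoint, and $\sum_j\|A_j^0\|_F^2\leq Cq$. One of these values of $t$ therefore satisfies $\sum_j\|A_j^{\rm mid}\|_F^2\leq Cq/N$.

For this $t$, let $F_0$, $F_1$ and $F_2$ be the sums over $j$ of $\Pi_jA_j^{\rm lo}$, $\Pi_jA_j^{\rm mid}$ and $\Pi_jA_j^{\rm hi}$. Since $\Pi_j$ at most doubles ranks and operator norms,
$$
\|F_0\|\leq2Mt,\qquad\|F_1\|_F^2\leq Cq/N,\qquad r={\rm rank}\,F_2\leq Cq/t^4.
$$
Now $Q_J-F_0\leq F_1+F_2$. By Weyl's inequality, the $(i+r)$th largest eigenvalue of $Q_J-F_0$ is at most the $i$th largest eigenvalue of $F_1$. The positive part $D$ of $Q_J-F_0$ thus satisfies $\|D\|\leq1+2Mt$ and
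$$
\|D\|_F^2\leq r(1+2Mt)^2+\|F_1\|_F^2\leq Cq/N.
$$

Let $G$ be the Moore–Penrose inverse of $\sum_{j\in J}Q_j$, so that $\|G\|\leq1/\kappa$. Set
$$
A_j=\Pi_jA_j^{\rm lo}+\tfrac12(Q_jGD+DGQ_j).
$$
Then $P_jA_jP_j=0$ and $\sum_jA_j=F_0+D\geq Q_J$. Also, $\sum_j\|A_j\|_F\leq V_J+C\sqrt{q/N}$ and $\|A_j\|\leq CN^{2^N}$. Taking $N$ large in terms of $M$, $\kappa$ and $\eta$ completes the proof. $\square$

**Proof of Theorem 2.** We start with (iii), which is used in (i).

*Part (iii).* By Lemma 3, it suffices to construct a suitable PTE. Here $\omega\sim\sqrt{qL}$. Put $\lambda_0=\sqrt{q\omega}$, and note that
$$
L+\sqrt q=o(\omega),\qquad\omega=o(\lambda_0),\qquad\lambda_0=o(q).
$$
Let $A_{j,J}$ be the matrices of Lemma 4, and define
$$
T_{j,J}=X'A_{j,J}X-{\rm tr}\,A_{j,J},\qquad t_{j,J}=2\sqrt{(1+\eta)L}\,\|A_{j,J}\|_F+\eta\omega.
$$
Let $\psi_j=1$ if, for some $J$ containing $j$,
$$
T_{j,J}>t_{j,J}\quad\text{and}\quad|Q_JX|^2\leq q_J+\lambda_0. \tag{A.7}
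$$

*Level.* Let $Q_j\mu=0$, fix $J\ni j$, and write $A=A_{j,J}$. If $|Q_J\mu|^2\geq2\lambda_0$, then (A.2) bounds the probability of (A.7) by $e^{-c\omega}$. This is at most $\varepsilon_j^2$, because $\log(1/\varepsilon_j)=o(\omega)$.

Otherwise $|A\mu|^2\leq C\lambda_0$, and ${\rm E}\,T_{j,J}=\mu'P_jAP_j\mu=0$. Apply (A.1) with $x=(1+\eta)\log(1/\varepsilon_j)=o(\omega)$. There are two cases.

- If $q_j\geq\omega$, then $x=(1+\eta)L+O(1)$. The deviation in (A.1) is at most $2\sqrt{(1+\eta)L}\,\|A\|_F+o(\omega)$.
- If $q_j<\omega$, note that $A$ has rank at most $2q_j$, so $v\leq C\lambda_0$. We have $\lambda_0L=o(\omega^2)$ and $\lambda_0\log(1+\omega)\leq\omega^{3/2}\log(1+\omega)=o(\omega^2)$. The deviation in (A.1) is therefore $o(\omega)$.

In both cases the deviation is eventually below $t_{j,J}$. Thus $\psi_j$ has level at most $2^M\varepsilon_j^{1+\eta}$.

*Power.* Put
$$
\rho=2\sqrt{(1+\eta)L}\,(V+\eta\sqrt q)+(M+1)\eta\omega,
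$$
and let $\rho\leq|Q_J\mu|^2\leq C_0\omega$. The variable $\sum_{j\in J}T_{j,J}$ has mean at least $|Q_J\mu|^2\geq\sum_{j\in J}t_{j,J}+\eta\omega$, and variance at most $Cq=o(\omega^2)$. By Chebyshev's inequality, the first condition in (A.7) holds for some $j\in J$ with probability tending to one, uniformly in $\mu$. So does the second, since $\omega+\sqrt q=o(\lambda_0)$.

Lemma 1 now gives $\mathcal R^{\rm PT}(\varepsilon)\leq(1+o(1))\rho$. In view of (A.6), letting $\eta\to0$ proves (iii).

*Part (i), upper bound.* Write $H_j=H(q_j,\varepsilon)$ and $c_j=\chi^2_{q_j+2,1-\varepsilon}$. By orthogonality, $Q_j\delta=\phi_jQ_jX$. If $Q_j\mu=0$, then
$$
{\rm E}_\mu|Q_j\delta|^2=q_j\,{\rm P}[\chi^2_{q_j+2}>c_j]=\varepsilon q_j.
$$
For general $\mu$, with $\lambda_j=|Q_j\mu|^2$,
$$
{\rm E}_\mu|Q_{\hat J}\mu|^2=\sum_j\lambda_j\,{\rm P}[\chi^2_{q_j}(\lambda_j)\leq c_j].
$$
By (F2), $c_j-q_j\sim H_j$. If $\lambda_j\geq(1+\eta)H_j$, Chebyshev's inequality bounds the $j$th term by $C(q_j/H_j+1)=o(H_j)$. Otherwise the term is at most $(1+\eta)H_j$. Minkowski's inequality, used as in Lemma 1, gives $\mathcal R(\delta)\leq(1+o(1))\sum_jH_j$.

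*Part (i), lower bound.* Suppose first that $q/L\to\infty$. The matrix $\sum_jQ_j/\sqrt{q_j}$ is feasible in (3.1) for $J=\{1,\ldots,M\}$. The claim follows from Lemma 3, since $2\sqrt L\sum_j\sqrt{q_j}\sim\sum_jH_j$ by (F2).

Suppose now that $q=O(L)$, and let $\delta$ be $\varepsilon$-efficient. Draw the vectors $Q_j\mu$ independently and uniformly from the spheres of squared radii $(1-\eta)H_j$ in the ranges of the $Q_j$. Given the other blocks of $\mu$, the likelihood ratio of this mixture against $Q_j\mu=0$ is increasing in $|Q_jX|$. By the Neyman–Pearson lemma, the average power of the test $\psi_j^0$ of Lemma 2 is at most
$$
{\rm P}\big[\chi^2_{q_j}((1-\eta)H_j)>q_j+H(q_j,\varepsilon q_j)\big].
$$
This tends to zero by Chebyshev's inequality, because $H(q_j,\varepsilon q_j)\sim H_j\geq cL$ and the variance is $O(L)$. Hence there is $\mu$ with $|\mu|^2=(1-\eta)\sum_jH_j$ at which all the $\psi_j^0$ accept with probability tending to one. The lower bound follows from (A.4).

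*Part (ii).* Choose $J$ and $\mu$ with $|Q_J\mu|^2=2(1-\eta)UL$ and $|Q_j\mu|^2\leq2(1-\eta)L$ for all $j\in J$. Compare $\mu$ with $P_j\mu$ by the Neyman–Pearson lemma. With $\Phi$ the standard normal distribution function, the power of $\psi_j^0$ at $\mu$ is at most $\Phi(\Phi^{-1}(\varepsilon q_j)+|Q_j\mu|)$, which tends to zero. Then (A.4) gives the lower bound.

For the upper bound, take $\psi_j=\mathbb I[\,|Q_jX|^2>2(1+3\eta)L]$. By (A.1), its level is eventually at most $\varepsilon^{1+2\eta}\leq\varepsilon_j^{1+\eta}$. If $|Q_J\mu|^2\geq\rho=2(1+4\eta)UL$, then some $j\in J$ has $|Q_j\mu|^2\geq2(1+4\eta)L$. By (A.2), this test rejects with probability tending to one. Apply Lemma 1 and let $\eta\to0$. $\square$

**Proof of Theorem 1.** Lemma 1, with $\psi_j=0$ and $\rho=2C_0\omega$, gives $\mathcal R^{\rm PT}(\varepsilon)=O(\omega)$. Next, keep only a constraint with $q_j\geq q/M$, and reduce to the range of $Q_j$ as in Proposition 1(i). Theorem 2(i) and (F2) give $\mathcal R^*(\varepsilon)\geq c\omega$. This proves the claim on the order.

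If $q/L\to\infty$, the ratio tends to one by Theorem 2(iii). Assume therefore that $q=O(L)$, so that $\omega=O(L)$. Let $\delta$ be $\varepsilon$-efficient with $\mathcal R(\delta)\leq\mathcal R^*(\varepsilon)+1$, and let $\psi_j^0$ be the tests of Lemma 2. We improve both their level and their power at the cost of a small rescaling.

With $s=1+\eta$, define
$$
\pi_j(x)={\rm E}\,\psi_j^0\big(x/s+\sqrt{1-s^{-2}}\,Z\big),\qquad\psi_j(x)=\mathbb I[\pi_j(x)>1/L].
$$
Since $\pi_j$ is real-analytic, $\psi_j$ is almost everywhere continuous. For given $\mu$, we have $\pi_j(\mu+z)=\mathcal Tf_j(z)$, where $f_j(z)=\psi_j^0(\mu/s+z)$.

*Level.* If $Q_j\mu=0$, then ${\rm E}f_j(Z)\leq\varepsilon q_j$. Markov's inequality and (F3), with $r=1+s^2$ and $r'=2$, give
$$
{\rm P}_\mu[\psi_j=1]\leq L^{1+s^2}(\varepsilon q_j)^{(1+s^2)/2}\leq\varepsilon_j^{1+\eta/2}
$$
for small $\varepsilon$. The last step uses $(1+s^2)/2\geq1+\eta$ and $q_j+\omega=O(L)$.

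*Power.* Let $|Q_J\mu|^2\geq\rho$, where
$$
\rho=s^2\big(s\sqrt{\mathcal R(\delta)}+\sqrt{M/\kappa}\big)^2,
$$
and put $f=\max_{j\in J}f_j$. Applying (A.4) at $\mu/s$ yields ${\rm E}f(Z)\geq1-s^{-2}$. If $\psi_j(X)=0$ for all $j\in J$, then $\mathcal Tf(Z)\leq M/L$.

Put $\zeta=(s^2-1)/2$, and use (F3) with $r=-\zeta$ and $r'=\zeta/s^2$. Since $f$ is an indicator, this gives ${\rm E}[(\mathcal Tf(Z))^{-\zeta}]\leq({\rm E}f(Z))^{-s^2}$. Hence
$$
{\rm P}_\mu[\psi_j=0\text{ for all }j\in J]\leq(M/L)^\zeta(1-s^{-2})^{-s^2}\to0.
$$

By Lemma 1, applied with $\eta/2$, and since $\mathcal R^*(\varepsilon)\geq c\omega$,
$$
\mathcal R^{\rm PT}(\varepsilon)\leq(1+o(1))\rho+o(\omega)\leq(s^4+o(1))\,\mathcal R^*(\varepsilon).
$$
Letting $\eta\to0$ completes the proof. $\square$

**Proof of Theorem 3.** Constants are absolute in this proof. Write $\delta_b=(1-g(|X|^2))X$, where $1/g(x)=\max\{1,(x-q)/b\}$. Let $\lambda=|\mu|^2$ and $S\sim\chi^2_{q+2}(\lambda)$, and let $\tilde S$ be the sum of $S$ and an independent $\chi^2_2$ variable. For bounded $\varphi$ (Saleh, 2006, p. 32),
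$$
{\rm E}[\varphi(|X|^2)X]={\rm E}[\varphi(S)]\,\mu,\qquad{\rm E}[\varphi(|X|^2)XX']={\rm E}[\varphi(S)]\,I+{\rm E}[\varphi(\tilde S)]\,\mu\mu'.
$$
The mean square error matrix of $\delta_b$ is therefore $(1-u)I+w\mu\mu'$, where
$$
u={\rm E}[2g(S)-g(S)^2],\qquad w={\rm E}[g(\tilde S)^2]+2\,{\rm E}[g(S)-g(\tilde S)].
$$
Note that ${\rm E}g(S)\leq u\leq1$. Since $1/g$ is nondecreasing and $(1/b)$-Lipschitz, we have $0\leq g(x)-g(x+y)\leq g(x)^2y/b$ for $y\geq0$. Thus $0\leq w\leq(1+4/b)\,{\rm E}[g(S)^2]$.

We claim that $\lambda w\leq Ku$. Put $Y=(\lambda+q-S)_+$, so that ${\rm E}Y^4\leq C(q+\lambda)^2$. Since $\lambda\leq S-q+Y$ and $(S-q)g(S)\leq b$,
$$
\lambda\,{\rm E}[g(S)^2]\leq b\,{\rm E}g(S)+{\rm E}[Yg(S)^2]. \tag{A.8}
$$
By Jensen's inequality and $b\geq\sqrt q$,
$$
{\rm E}g(S)\geq\frac b{b+{\rm E}|S-q|}\geq\frac{cb}{b+\lambda}.
$$
If $\lambda\leq b$, then ${\rm E}[Yg(S)^2]\leq{\rm E}Y\leq C\sqrt{q+b}$. If $\lambda>b$, then $g(S)\leq2b/\lambda$ on $\{Y\leq\lambda/2\}$, and so
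$$
{\rm E}[Yg(S)^2]\leq\frac{4b^2}{\lambda^2}\,{\rm E}Y+\frac8{\lambda^3}\,{\rm E}Y^4\leq C\,\frac b\lambda\sqrt{q+b}.
$$
In both cases ${\rm E}[Yg(S)^2]\leq C\sqrt{q+b}\ {\rm E}g(S)$. Together with (A.8), this proves the claim.

For $W\geq0$, the left-hand side of (3.3) is consequently at most
$$
{\rm tr}\,W+u\,(K\|W\|-{\rm tr}\,W).
$$
This gives (3.3), and taking $W=aa'$ with $|a|=1$ gives $\mathcal R(\delta_b)\leq K$.

Let $b=\chi^2_{q+2,1-\varepsilon}-q$. Then $|\delta_b|$ is at most the norm of the PTE in Theorem 2(i), so $\delta_b$ is $\varepsilon$-efficient. By (F2) and Theorem 2(i), $b/\sqrt q\to\infty$ and $K\sim b\sim\mathcal R^*(\varepsilon)$.

For the converse, let $|a|=1$ and choose $W$ with $aa'\leq W\leq I$ and ${\rm tr}\,W=K'$. This matrix has effective rank $K'$, so ${\rm E}_\mu[(a'(\delta-\mu))^2]\leq K'$ for all $\mu$. Hence $\mathcal R^*(\varepsilon)\leq\mathcal R(\delta)\leq K'$. $\square$
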